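# Attaining the efficiency bound for cumulative incidence with external controls whenever it is finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** External controls can sharpen the estimate of a cumulative incidence in a randomized trial if they share the cause-specific hazard of the event of interest with the trial controls. Su et al. (2025) derived the efficiency bound for this problem. Their estimator attains it under uniform positivity, consistent estimation of seven nuisance functions, and Donsker and rate conditions. We study a plug-in estimator that fits only two hazards, by kernel ridge regression with a fixed penalty. One integral condition replaces positivity. Under this condition, the estimator is consistent for arbitrary bounded hazards. It is efficient, uniformly over the follow-up period, if the two hazards are smooth in the covariates. For nondegenerate hazards, the condition is equivalent to finiteness of the bound and cannot be weakened. When the bound is infinite, the same estimator attains the local minimax rate, provided the covariate shift between the trial and the risk sets is bounded. Consequently, external controls can improve the rate of convergence. They restore root-$n$ estimation at the end of a trial with staggered entry, and they square the optimal error rate when late follow-up is very sparse.

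## 1 Introduction

Clinical trials often have few controls under observation at the times of greatest interest. Participants enter gradually and the study closes on a common date, so the risk sets thin out toward the end of follow-up. An earlier trial or a registry may have followed comparable patients for much longer.

Su et al. (2025) showed how to use such patients in the presence of competing risks. They assume that the conditional hazard of the event of interest is common to trial and external controls, and they leave the competing hazards unrestricted. Their main theorem gives consistency of a one-step estimator under three combinations of correct nuisance models. It gives efficiency when all seven models are correct, a Donsker condition holds, and two remainder terms are assumed to be $o_P(n^{-1/2})$. They note that no gain is guaranteed if the additional models for the external population are wrong. Their proof also needs the probability of remaining under observation in the trial to be bounded away from zero. This excludes the times at which the trial is least informative.

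In this work, we attain their bound without estimating the selection score, the treatment probability, the external competing hazard, or either censoring hazard. These five functions may be arbitrarily irregular. We replace positivity by a necessary and sufficient integral condition, and we find the optimal rate in a broad class of cases where it fails. In place of rate conditions on estimators, we assume that the two remaining hazards are smooth in the covariates. That assumption is not among the hypotheses of Su et al. (2025), so we also give a combined estimator that retains their guarantees when it fails.

Without covariates, product-limit estimation up to the end of follow-up was studied by Gill (1983), Ying (1989) and Akritas (2000), and slower rates were obtained by Chen and Lo (1997). Our estimator inserts a kernel version of the least squares estimator of Aalen (1980) into the formula of Aalen and Johansen (1978). A ridge penalty in Aalen's model appears in Aalen et al. (2004).

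The idea that a lightly penalized kernel regression gives an efficient plug-in estimator comes from Hirshberg et al. (2019), who treat uncensored outcomes. We use their duality between ridge regression and balancing weights, and a version of the convergence of these weights proved by Hirshberg and Wager (2021). Mou et al. (2023) obtained local minimax rates without overlap for linear functionals of a regression. The closest result for censored data is that of Pham et al. (2024). They prove efficiency of a balancing estimator for one cause on a fixed time grid, assuming that the inverse at-risk probability is integrable at every time, including the horizon. We allow continuous time and let this integral diverge at the horizon. Other work on external controls addresses outcome drift (Gao et al., 2024), or efficiency loss from misspecified models with uncensored outcomes (Dai et al., 2025).

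## 2 Identifiability of the causal cumulative incidence

We observe $n$ independent copies of $O=(\tilde T,\tilde J,A,X,D)\sim P$. Trial participants have $D=1$, and $\alpha=P(D=1)\in(0,1)$. External subjects have $D=0$ and receive the control treatment $A=0$. The baseline covariates $X$ have an arbitrary distribution on $[0,1]^d$. For an event time $T$, an event type $J\in\{1,2\}$ and a censoring time $C$, we have $\tilde T=T\wedge C$ and $\tilde J=I(T\le C)J$.

Write $\pi(x)=P(D=1\mid X=x)$. Let $\nu$ be the distribution of $X$ given $D=1$, and let $\mathcal X_1$ be its support. The target is
$$
\theta(t)=\mathrm{pr}\{T(0)\le t,\ J(0)=1\mid D=1\},\qquad 0\le t\le\tau,
$$
where $\{T(0),J(0)\}$ is the potential outcome under control. The parameter $\theta_1(0)$ of Su et al. (2025) is $\theta(\tau)$.

**Assumption 1** (Causal and censoring assumptions).

(i) $(T,J)=\{T(0),J(0)\}$ if $A=0$.

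(ii) Given $X$ and $D=1$, $A$ is independent of $\{T(0),J(0)\}$ and equals $0$ with positive probability.

(iii) $(T,J)$ is independent of $C$ given $(A,X,D)$.

Let $\Lambda_j(t\mid x)$ be the cumulative hazard of cause $j$ among trial controls. Under Assumption 1, $\theta(t)=\int F(t\mid x)\,d\nu(x)$, where
$$
S(t\mid x)=\prod_{s\le t}\{1-d\Lambda_1(s\mid x)-d\Lambda_2(s\mid x)\},\qquad
F(t\mid x)=\int_0^tS(s-\mid x)\,d\Lambda_1(s\mid x).
$$
Here $\int_0^t$ means integration over $(0,t]$. The observed data determine the hazards wherever subjects can be at risk. Condition (2) below specifies how much follow-up we need.

## 3 Semiparametric theory without positivity

### 3.1 Transportability and smoothness of the hazards

We keep the following conditions of Su et al. (2025). Remark 2 explains how to remove the second.

**Assumption 2** (Transportability and disjoint jumps).

(i) One function $\Lambda_1(t\mid x)$ is the cause 1 cumulative hazard of both the trial controls and the external controls.

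(ii) For $\nu$-almost every $x$, $\Lambda_1(\cdot\mid x)$ and $\Lambda_2(\cdot\mid x)$ have no common jump.

Assumptions 1 and 2 are in force throughout. The risk set for cause 1 contains all controls, while the risk set for cause 2 contains only trial controls. Accordingly, define
$$
Y_1(t)=(1-A)I(\tilde T\ge t),\qquad Y_2(t)=D(1-A)I(\tilde T\ge t),
$$
$$
N_j(t)=Y_j(0)I(\tilde T\le t,\tilde J=j),\qquad M_j(t)=N_j(t)-\int_0^tY_j(s)\,d\Lambda_j(s\mid X).
$$

**Assumption 3** (Bounded hazards). There are finite measures $m_1,m_2$ on $(0,\tau]$, measurable functions $a_1,a_2$, and constants $c,L>0$ such that
$$
d\Lambda_j(t\mid x)=a_j(t,x)\,dm_j(t),\qquad |a_j|\le L,
$$
and $S(\tau\mid x)\ge c$ for $\nu$-almost every $x$.

The measures $m_j$ are unknown and may be continuous, discrete or mixed.

We write $\lesssim$ for inequality up to a constant that does not depend on $n$, time or the covariates, and $\asymp$ for inequality in both directions. Fix a reproducing kernel Hilbert space $\mathcal H$ on $[0,1]^d$ with kernel $k$ and norm $\|\cdot\|$, and put $k_x=k(x,\cdot)$. We require that $\mathcal H$ contain the constants, that it be dense in the continuous functions, and that $\|k_x-k_{x'}\|\lesssim|x-x'|^\beta$ for some $\beta>0$. Sobolev spaces of order greater than $d/2$ qualify. So does the space of functions with square-integrable mixed first derivatives, whose kernel is $\prod_{l=1}^d(1+x_l\wedge x_l')$.

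**Assumption 4** (Smoothness in the covariates). For $j=1,2$ and all $t$, $a_j(t,\cdot)\in\mathcal H$ and $\|a_j(t,\cdot)\|\le L$.

No smoothness in time is assumed. The last assumption is needed only for statements about optimality.

**Assumption 5** (Nondegeneracy). The measure $m_1$ is nonzero. For $j=1,2$ and all $(t,x)$, $a_j(t,x)\ge c$ and $a_j(t,x)m_j\{t\}\le1-c$.

For the spaces just mentioned, Assumptions 3–5 hold in Cox models with any nonzero continuous finite cumulative baseline hazards. They also permit nonlinear covariate effects that change abruptly over time.

### 3.2 Semiparametric efficiency bound

Define
$$
H_j(t\mid x)=P\{Y_j(t)=1\mid X=x\},\qquad
\omega_j(t\mid x)=\frac{\pi(x)}{\alpha H_j(t\mid x)},\qquad
v_j(t)=\int\omega_j(t\mid x)\,d\nu(x).
$$
Infinite values are allowed, and $0/0=0\cdot\infty=0$. For $s\le t$, let
$$
Q(s,t\mid x)=\frac{F(t\mid x)-F(s\mid x)}{S(s\mid x)},\qquad g_j(s,t\mid x)=I(j=1)-Q(s,t\mid x).
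$$
In this notation, the efficient influence function in Lemma 1 of Su et al. (2025) is
$$
\varphi_t(O)=\sum_{j=1}^2\int_0^t\omega_j(s\mid X)S(s-\mid X)g_j(s,t\mid X)\,dM_j(s)+\frac D\alpha\{F(t\mid X)-\theta(t)\}.\tag{1}
$$
With the argument $x$ suppressed, the corresponding bound at $\tau$ is
$$
V=\sum_{j=1}^2\iint\omega_j(s)S(s-)^2g_j(s,\tau)^2\{1-\Delta\Lambda_j(s)\}\,d\Lambda_j(s)\,d\nu+\frac1\alpha\mathrm{var}_\nu\{F(\tau\mid X)\}.
$$

Let $q_1(t)=1$ and $q_2(t)=m_1(t,\tau]$. Our replacement for positivity is
$$
\sum_{j=1}^2\int_0^\tau q_j(t)^2v_j(t)\,dm_j(t)<\infty.\tag{2}
$$
Uniform positivity makes $v_1$ and $v_2$ bounded, so it implies (2). In (2), follow-up within the trial alone enters through $v_2$, which is multiplied by $q_2^2$. This factor appears because a competing event matters only to the extent that the event of interest could still have occurred.

Under Assumptions 3–5, let $\mathcal N$ be the set of laws obtained from $P$ by replacing $a_j$ with $a_j+h_j$, where $\sup_t\|h_j(t,\cdot)\|\le\eta$. All other factors of the likelihood are held fixed. Here $\eta>0$ is any constant small enough that Assumptions 3–5 hold on $\mathcal N$ with common constants.

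**Lemma 1** (Finite and infinite bounds). *Suppose Assumptions 3–5 hold.*

*(i) Condition (2) holds if and only if $V<\infty$.*

*(ii) If $V<\infty$, every regular estimator of $\theta(\tau)$ has asymptotic variance at least $V$.*

*(iii) If $V=\infty$, then for every $K>0$ and every sequence of estimators $T_n$,*
$$
\liminf_{n\to\infty}\ \sup_{P'\in\mathcal N}P'\{n^{1/2}|T_n-\theta_{P'}(\tau)|\ge K\}\ge\tfrac14 .
$$

Thus smoothness does not lower the bound, and (2) is necessary for locally uniform root-$n$ estimation. All proofs are in the Supplementary Material.

### 3.3 Estimation

Let $\hat\Lambda_j(\cdot\mid x)$ be the step function, starting at zero, with jumps
$$
\Delta\hat\Lambda_j(t\mid\cdot)=\arg\min_{f\in\mathcal H}\ \sum_{i=1}^nY_{ji}(t)\{\Delta N_{ji}(t)-f(X_i)\}^2+\|f\|^2 .\tag{3}
$$
The minimizer is zero except at observed events of type $j$, where it is found by solving one linear system. The penalty does not depend on $n$. Any other positive constant in front of it amounts to rescaling $k$.

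Put $\hat S(t\mid x)=\prod_{s\le t}\{1-\Delta\hat\Lambda_1(s\mid x)-\Delta\hat\Lambda_2(s\mid x)\}$, and let $\check S$ be $\hat S$ truncated to $[-1,2]$. With $n_1=\sum_iD_i$, the estimator is
$$
\hat\theta(t)=\frac1{n_1}\sum_{i=1}^nD_i\int_0^t\check S(s-\mid X_i)\,d\hat\Lambda_1(s\mid X_i).
$$

**Theorem 1** (Asymptotic behavior). *Suppose Assumption 3 and condition (2) hold.*

*(i) We have $\sup_{t\le\tau}|\hat\theta(t)-\theta(t)|=o_P(1)$.*

*(ii) If Assumption 4 also holds, then*
$$
\sup_{t\le\tau}\Big|\hat\theta(t)-\theta(t)-\frac1n\sum_{i=1}^n\varphi_t(O_i)\Big|=o_P(n^{-1/2}).
$$
*Moreover, $n^{1/2}(\hat\theta-\theta)$ converges weakly in $\ell^\infty[0,\tau]$ to a centered Gaussian process with covariance $E(\varphi_s\varphi_t)$. Its variance at $\tau$ is $V<\infty$.*

Part (i) needs no correct working model and no smoothness. By part (ii) and Lemma 1, one estimator attains the bound at every smooth nondegenerate law at which the bound is finite. The trial-only bound is obtained from $V$ by replacing $\omega_1$ with $\omega_2\ge\omega_1$. The full gain from the external controls is therefore realized without modeling their selection, censoring or competing events.

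Confidence intervals follow by subsampling (Politis and Romano, 1994). Compute $\hat\theta^{(l)}(\tau)$ on disjoint blocks of size $b=\lfloor n^{1/2}\rfloor$. Let $\hat z$ be the empirical 95% quantile of $b^{1/2}|\hat\theta^{(l)}(\tau)-\hat\theta(\tau)|$. The blocks are independent, their number diverges, and $b^{1/2}\{\hat\theta(\tau)-\theta(\tau)\}=o_P(1)$. If $V>0$, part (ii) thus shows that $\hat z$ converges in probability to the 95% quantile of $|N(0,V)|$. Hence $\hat\theta(\tau)\pm n^{-1/2}\hat z$ has asymptotically correct coverage and efficient length.

**Remark 1.** The second consistency case in Theorem 1 of Su et al. (2025) asks for a correct cause 1 hazard, treatment probability and selection score. As printed, this is not sufficient for their estimator. Suppose there are no covariates, and both event hazards and the trial censoring hazard equal one. Take those three models to be correct, and set the working hazards of cause 2 and of censoring to zero. Their estimator then converges to
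$$
1-e^{-\tau}-\int_0^\tau(1-e^{t-\tau})e^{-3t}\,dt=\theta(\tau)+\int_0^\tau(1-e^{t-\tau})(e^{-2t}-e^{-3t})\,dt>\theta(\tau).
$$
Their Lemma S3 shows that a correct trial censoring model repairs this case.

**Remark 2.** If the two hazards can jump together, let cause 1 act first at tied times. Formally, put $m=m_1+m_2$ and $\psi(t)=t+m(0,t]$. Record a cause 1 event at $t$ as occurring at $\psi(t)-m\{t\}/2$, and any other exit as occurring at $\psi(t)$. This invertible recoding preserves the target and transportability, and it separates the jumps. The competing hazard becomes $d\Lambda_2/(1-\Delta\Lambda_1)$, and our results apply with the assumptions imposed on this hazard. The estimator uses only the order of the observations, so $\psi$ need not be known.

Assumption 4 can fail at laws where the hypotheses of Su et al. (2025) hold. To cover these laws as well, fix $L_0>0$. Let $\mathcal C$ be the set of laws under which each map $t\mapsto\Lambda_j(t\mid\cdot)$ has a right-continuous $\mathcal H$-valued version with total variation at most $L_0$. Assumptions 3 and 4 imply $P\in\mathcal C$ whenever $Lm_j(0,\tau]\le L_0$ for $j=1,2$.

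**Proposition 1** (Combined estimator). *For any estimator $\tilde\theta$ of $\theta(\tau)$, there is an estimator $\theta^*$ with the following properties.*

*(i) If $P\in\mathcal C$, then $\theta^*=\hat\theta(\tau)$ with probability tending to one.*

*(ii) Suppose $S(\tau\mid x)$ and $H_2(\tau\mid x)/\pi(x)$ are bounded away from zero, $\nu$-almost everywhere. Then $\theta^*$ is consistent whenever $\tilde\theta$ is. It is asymptotically linear with influence function $\varphi_\tau$ whenever $\tilde\theta$ is.*

Take $\tilde\theta$ to be the estimator of Su et al. (2025), whose efficiency proof uses the positivity in (ii). Then $\theta^*$ is efficient under their conditions. It is also efficient at every law in $\mathcal C$ covered by Theorem 1(ii), even if all seven working models are wrong.

### 3.4 Restricted mean time lost

Since the expansion in Theorem 1 is uniform in time, it can be integrated.

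**Corollary 1.** *Under the conditions of Theorem 1(ii), $\int_0^\tau\hat\theta(t)\,dt$ is an asymptotically linear estimator of the restricted mean time lost $\int_0^\tau\theta(t)\,dt$. Its influence function is $\int_0^\tau\varphi_t\,dt$.*

This is the efficient influence function in Corollary 2 of Su et al. (2025). The proof of Theorem 1 does not depend on which risk set is pooled. Exchanging the causes gives the result for the competing event, and taking $Y_1=Y_2=DA\,I(\tilde T\ge t)$ gives it for the treated arm. Treatment contrasts follow when the corresponding conditions hold in both arms.

## 4 Rates of convergence at the end of follow-up

We now allow $V=\infty$. Suppose that, for $j=1,2$ and $m_j$-almost every $t$,
$$
v_j(t)<\infty,\qquad P\{Y_j(t)=1\}\,v_j(t)\lesssim1 .\tag{4}
$$
The product in (4) equals one plus the $\chi^2$-divergence of $\nu$ from the covariate distribution in the risk set. Condition (4) therefore restricts the composition of the risk sets, but lets them shrink arbitrarily fast. Define $r_n=r_{n1}+r_{n2}$, where
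$$
r_{nj}=\sup\Big\{\int_0^\tau q_jh\,dm_j:\ 0\le h(t)\le1,\ \ n\int_0^\tau\frac{h^2}{v_j}\,dm_j\le1\Big\}.
$$

**Theorem 2** (Local minimax rate). *Suppose Assumptions 3–5 and condition (4) hold. Then*
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{P'\in\mathcal N}P'\{|\hat\theta(\tau)-\theta_{P'}(\tau)|>Kr_n\}=0 .
$$
*Conversely, there is $c'>0$ such that, for every $n$ and every estimator $T_n$,*
$$
\sup_{P'\in\mathcal N}P'\{|T_n-\theta_{P'}(\tau)|\ge c'r_n\}\ge\tfrac14 .
$$

The lower bound applies even to estimators that know the five functions that $\hat\theta$ ignores.

**Corollary 2.** *Suppose Assumptions 3–5 hold with $m_1$ and $m_2$ equal to Lebesgue measure. Suppose also that $H_1(t\mid x)\gtrsim\pi(x)$ and $H_2(t\mid x)\asymp\pi(x)(\tau-t)^\kappa$ for some $\kappa\ge0$. The minimax rates for $\theta(\tau)$ over $\mathcal N$ are as follows, and $\hat\theta(\tau)$ attains those in the last column.*

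| Exponent | Trial data only | With external controls |
|---|---|---|
| $\kappa<1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\kappa=1$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |
| $1<\kappa<3$ | $n^{-1/(\kappa+1)}$ | $n^{-1/2}$ |
| $\kappa=3$ | $n^{-1/4}$ | $(\log n/n)^{1/2}$ |
| $\kappa>3$ | $n^{-1/(\kappa+1)}$ | $n^{-2/(\kappa+1)}$ |

*For $\kappa<3$, the estimator is also efficient.*

The condition on $H_1$ describes an external cohort that covers the trial covariates and is followed beyond $\tau$. If $\tau$ is the longest possible follow-up in the trial, constant accrual gives $\kappa=1$. Accrual that rises linearly from zero gives $\kappa=2$. In both cases the trial-only bound is infinite, while $\hat\theta(\tau)$ is root-$n$ consistent and efficient.

## 5 Discussion

For smooth nondegenerate hazards, finiteness of the efficiency bound is all that is needed to attain it. The bound can be finite with external controls and infinite without them, so their value is not always described by a variance ratio.

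The improved rates concern the control arm. A treatment contrast inherits them only if the treated arm is followed well enough, for instance when treated participants continue into an extension study. All our conclusions rely on transportability, and the estimator does not protect against its failure.

The results are asymptotic, and we have not examined finite-sample performance. The combined estimator of Proposition 1 is a theoretical construction and is not proposed for computation. The optimal rate when both (2) and (4) fail is not determined here.

---

# Supplementary material

## S1 Notation and basic identities

We use the filtration generated by the observed histories, with all $(X_i,D_i,A_i)$ known at time zero. The $M_{ji}$ are martingales and are orthogonal across subjects. They satisfy
$$
d\langle M_{ji}\rangle=Y_{ji}(1-\Delta\Lambda_j)\,d\Lambda_j,\qquad d\langle M_{1i},M_{2i}\rangle=-Y_{2i}\Delta\Lambda_1\,d\Lambda_2=0
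$$
(Andersen et al., 1993, Chapter II). For a predictable $\mathbb R^n$-valued process $z$ with Euclidean norm $|z|$, it follows that
$$
\Big\langle\sum_i\int z_i\,dM_{ji}\Big\rangle(\tau)\le L\int_0^\tau|z|^2\,dm_j .\tag{S1}
$$

Write $\hat\alpha=n_1/n$, $\nu_nf=(n\alpha)^{-1}\sum_iD_if(X_i)$ and $\bar k(g)=(n\alpha)^{-1}\sum_iD_ig(X_i)k_{X_i}$. Then $\langle\bar k(g),f\rangle=\nu_n(gf)$ for $f\in\mathcal H$.

The next objects depend on $(j,t)$, which we suppress. They are predictable in $t$. Define $\Phi:\mathcal H\to\mathbb R^n$ by $(\Phi f)_i=Y_{ji}(t)f(X_i)$, and use the same formula for functions outside $\mathcal H$. Put
$$
R=(I+\Phi^*\Phi)^{-1},\qquad w(u)=\Phi Ru,\qquad \Gamma=\sup_{|g|\le1}\langle\bar k(g),R\bar k(g)\rangle .
$$
For $u\in\mathcal H$,
$$
\begin{aligned}
\langle u,Ru\rangle=|w(u)|^2+\|Ru\|^2&=\min_{z\in\mathbb R^n}\{|z|^2+\|u-\Phi^*z\|^2\}\\
&=\sup_{f\ne0}\frac{\langle u,f\rangle^2}{\|f\|^2+|\Phi f|^2}\le\|u\|^2 .
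\end{aligned}\tag{S2}
$$
The minimum is attained at $z=w(u)$ and the supremum at $f=Ru$. Maximizing over $g$ gives $\Gamma=\sup_f(\nu_n|f|)^2/(\|f\|^2+|\Phi f|^2)$. Consequently,
$$
|w\{\bar k(g)\}|\le\Gamma^{1/2}\max_{i:D_i=1}|g(X_i)|,\qquad \nu_n|Ru|\le\Gamma^{1/2}\langle u,Ru\rangle^{1/2}.\tag{S3}
$$

The solution of (3) is $\sum_iRk_{X_i}\Delta N_{ji}(t)$. For a bounded function $a$, let $b(a)=R\Phi^*\Phi a-a$. This equals $-Ra$ if $a\in\mathcal H$. Then
$$
(\hat\Lambda_j-\Lambda_j)(t\mid x)=\sum_i\int_0^tw_i(k_x)\,dM_{ji}+\int_0^tb(a_j)(x)\,dm_j .\tag{S4}
$$

We also need a form of the Duhamel equation (Gill and Johansen, 1990). Let $S'$ and $F'$ be built, as in Section 2, from any right-continuous $\Lambda_1',\Lambda_2'$ of finite variation. For fixed $t$,
$$
d_sQ(s,t)=-d\Lambda_1(s)+Q(s,t)\,d(\Lambda_1+\Lambda_2)(s).
$$
The function $s\mapsto F'(s)+S'(s)Q(s,t)$ equals $F(t)$ at $s=0$ and $F'(t)$ at $s=t$. Integration by parts therefore gives
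$$
F'(t)-F(t)=\sum_j\int_0^tS'(s-)g_j(s,t)\,d(\Lambda_j'-\Lambda_j)(s).\tag{S5}
$$

Finally, $0\le Q(s,t)\le\min\{1,Lq_2(s)\}$, so $|g_j(s,t)|\lesssim q_j(s)$. Under Assumption 5, we also have
$$
g_1(s,\tau)\ge S(\tau)/S(s)\ge c,\qquad -g_2(s,\tau)\ge c^2q_2(s).\tag{S6}
$$
These bounds hold for $\nu$-almost every $x$.

## S2 Proofs

### S2.1 Proof of Lemma 1

Part (i) follows from $|g_j|\lesssim q_j$ and (S6), because $S$, $a_j$ and $1-\Delta\Lambda_j$ are bounded above and away from zero.

Let $\mu_{jt}(dx)=H_j(t\mid x)P(X\in dx)$, and define
$$
\|h\|_j^2=\iint h^2\,d\mu_{jt}\,dm_j(t),\qquad \dot\theta_j(h)=\iint S(t-)g_j(t,\tau)h\,d\nu\,dm_j(t).
$$
Let $\mathcal D$ consist of finite sums of functions $I(t\in B)f(x)$, with $B$ Borel and $f\in\mathcal H$. It is dense in $L_2$ of every finite measure on $(0,\tau]\times[0,1]^d$.

The hazard $\Lambda_j$ enters the likelihood through the factor $\prod_t(d\Lambda_j)^{\Delta N_j}(1-d\Lambda_j)^{Y_j-\Delta N_j}$. Suppose $P'\in\mathcal N$ perturbs only $a_j$, by $h$. The Poisson and Bernoulli Kullback–Leibler divergences are at most $(a-a')^2/a'$ and $(p-p')^2/\{p'(1-p')\}$, respectively. Assumption 5 and (S5) thus give
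$$
\mathrm{KL}(P,P')\lesssim\|h\|_j^2,\qquad
\theta_{P'}(\tau)-\theta_P(\tau)=\iint S'(t-)g_j(t,\tau)h\,d\nu\,dm_j .\tag{S7}
$$

We use Le Cam's two-point bound in the following form. If $n\,\mathrm{KL}(P,P')\le1/2$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. Under one of the two laws, any estimator then errs by at least $|\theta_{P'}(\tau)-\theta_P(\tau)|/2$ with probability at least $1/4$.

For (ii), consider the submodels $a_j+\varepsilon h_j$ and $(1+\varepsilon h_0)\,d\nu$. Here $h_1,h_2\in\mathcal D$, and $h_0$ is bounded with $\int h_0\,d\nu=0$. Their likelihood ratios are smooth in $\varepsilon$ with bounded derivatives, and their scores are
$$
\sum_j\int_0^\tau\frac{h_j}{a_j(1-\Delta\Lambda_j)}\,dM_j+Dh_0(X).
$$
By (S7), the derivative of $\theta(\tau)$ is $\sum_j\dot\theta_j(h_j)+\int F(\tau)h_0\,d\nu$. The covariation formulas in Section S1 show that this is the covariance of the score with $\varphi_\tau$.

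Approximate $\omega_jS(t-)g_j(t,\tau)a_j(1-\Delta\Lambda_j)$ in $\|\cdot\|_j$ by members of $\mathcal D$, and take $h_0=\{F(\tau)-\theta(\tau)\}/\alpha$. This shows that $\varphi_\tau$ is an $L_2(P)$-limit of scores. The convolution theorem (van der Vaart, 1998, Theorem 25.20) proves (ii).

For (iii), choose $j$ with $\int q_j^2v_j\,dm_j=\infty$. Suppose that $|\dot\theta_j(h)|\le K_0\|h\|_j$ on $\mathcal D$ for some finite $K_0$. By density, the same holds for all bounded measurable $h$. Take $h=S(t-)g_j(t,\tau)(\omega_j\wedge l)$ for an integer $l$. Since $(\omega_j\wedge l)\,d\mu_{jt}\le d\nu$, we have $\|h\|_j^2\le\dot\theta_j(h)$. Hence
$$
\iint S(t-)^2g_j(t,\tau)^2(\omega_j\wedge l)\,d\nu\,dm_j=\dot\theta_j(h)\le K_0^2 .
$$
Letting $l\to\infty$ and using (S6) contradicts the choice of $j$.

There is therefore $h\in\mathcal D$ with $\dot\theta_j(h)>2K$ and $\|h\|_j$ as small as we wish. Let $P_n$ perturb $a_j$ by $n^{-1/2}h$. For large $n$, we have $P_n\in\mathcal N$ and $n\,\mathrm{KL}(P,P_n)\le1/2$. Also, $n^{1/2}\{\theta_{P_n}(\tau)-\theta_P(\tau)\}\to\dot\theta_j(h)$. The two-point bound completes the proof. ∎

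### S2.2 Proof of Theorem 1

We first study a single risk set.

**Lemma S1.** *Fix $(j,t)$ with $v=v_j(t)<\infty$. Write $\mu=\mu_{jt}$, $\omega=\omega_j(t\mid\cdot)$ and $Y_i=Y_{ji}(t)$.*

*(a) $E\Gamma\lesssim\min(1,v/n)$.*

*(b) The variable $\lambda=\sup_{x\in\operatorname{supp}\mu}\langle k_x,Rk_x\rangle$ satisfies $\lambda\lesssim1$ and $E\lambda\to0$.*

*(c) For $f\in\mathcal H$, the quantity $n^{1/2}E\nu_n|Rf|$ is $\lesssim v^{1/2}\|f\|$ and tends to zero.*

*(d) For bounded measurable $a$, the quantity $E\nu_n|b(a)|$ is $\lesssim v^{1/2}\|a\|_{L_2(\mu)}$ and tends to zero.*

*(e) For bounded measurable $g$, the quantity $nE|w\{\bar k(g)\}-n^{-1}\Phi(\omega g)|^2$ is $\lesssim v\sup g^2$ and tends to zero.*

*Proof.* Since $v<\infty$, we have $d\nu=\omega\,d\mu$, $\mathcal X_1\subset\operatorname{supp}\mu$ and $v=\int\omega^2d\mu\ge1$. The variables $\xi_i=D_i/\alpha-Y_i\omega(X_i)$ satisfy $E(\xi_i\mid X_i)=0$ and $E\xi_i^2\le\alpha^{-1}+v\lesssim v$.

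(a) Let $\Xi=\sup_{\|f\|\le1}\big|n^{-1}\sum_i\xi_i|f(X_i)|\big|$. By the Cauchy–Schwarz inequality,
$$
\nu_n|f|\le n^{-1}|\Phi\omega|\,|\Phi f|+\Xi\|f\|,
$$
so $\Gamma\le n^{-2}|\Phi\omega|^2+\Xi^2$. The first term has mean $v/n$. Let $\epsilon_i$ be independent random signs. Symmetrization, and contraction to remove the absolute value around $f$, each cost a factor of four in the second moment (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Thus
$$
E\Xi^2\le16E\Big\|n^{-1}\sum_i\epsilon_i\xi_ik_{X_i}\Big\|^2\lesssim v/n .
$$
The bound $\Gamma\lesssim1$ follows from (S2).

(b) Boundedness follows from (S2). Cover $\operatorname{supp}\mu$ by finitely many open balls $B_l$ of radius $\delta$ centered in it. Let $n(l)$ count the subjects at risk with covariates in $B_l$. For $x\in B_l$, choose $z$ in (S2) to put weight $1/n(l)$ on each of them, or take $z=0$ if there are none. This gives $\langle k_x,Rk_x\rangle\lesssim\delta^{2\beta}+1/\{1+n(l)\}$. Since $n(l)$ is binomial,
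$$
E\lambda\lesssim\delta^{2\beta}+\sum_l\{n\mu(B_l)\}^{-1}.\tag{S8}
$$
Let $n\to\infty$ and then $\delta\to0$.

Let $\mathcal H_\mu$ be the closed span of $\{k_x:x\in\operatorname{supp}\mu\}$. The seminorm $(E\langle u,Ru\rangle)^{1/2}$ is at most $\|u\|$. Hence (b) implies
$$
E\langle u,Ru\rangle\to0\qquad(u\in\mathcal H_\mu).\tag{S9}
$$

(c) Write $f=f_0+f_1$ with $f_0\in\mathcal H_\mu$ and $f_1\perp\mathcal H_\mu$. Then $f_1$ vanishes on $\operatorname{supp}\mu$. Almost surely, $Rf_1=f_1$ and $\nu_n|Rf|=\nu_n|Rf_0|$. By (S3),
$$
E\nu_n|Rf|\le(E\Gamma)^{1/2}(E\langle f_0,Rf_0\rangle)^{1/2}.
$$
Now apply (a), (S2) and (S9).

(d) For $u=\Phi^*\Phi a$, taking $z=\Phi a$ in (S2) gives $\langle u,Ru\rangle\le|\Phi a|^2$. By (S3) and (a), $E\nu_n|Ru|\lesssim v^{1/2}\|a\|_{L_2(\mu)}$. The same bound holds for $E\nu_n|a|=\int|a|\omega\,d\mu$, which proves the inequality. For $f\in\mathcal H$, we have $b(a)=b(a-f)-Rf$. Convergence follows from the inequality, part (c), and density of $\mathcal H$ in $L_2(\mu)$.

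(e) The inequality follows from (S3) and (a). For convergence, put $z=n^{-1}\Phi(\omega g)$ and $e=n^{-1}\sum_i\xi_ig(X_i)k_{X_i}$. Then $\bar k(g)=\Phi^*z+e$, so
$$
w\{\bar k(g)\}-z=-(I+\Phi\Phi^*)^{-1}z+w(e).
$$
For $f\in\mathcal H$, the vector $(I+\Phi\Phi^*)^{-1}\Phi f=w(f)$ has norm at most $\|f\|$. Hence
$$
nE|(I+\Phi\Phi^*)^{-1}z|^2\le2\|\omega g-f\|_{L_2(\mu)}^2+2\|f\|^2/n .
$$
By density, the left side tends to zero.

The variable $e$ is an average of independent, identically distributed, centered and square-integrable elements of $\mathcal H_\mu$. Let $\Pi$ project onto the first $l$ vectors of an orthonormal basis of $\mathcal H_\mu$. By (S2),
$$
n|w(e)|^2\le2n\|e-\Pi e\|^2+2n\|\Pi e\|^2\,\|\Pi R\Pi\|_{\rm op}.
$$
The mean of the first term does not depend on $n$ and tends to zero as $l\to\infty$. For fixed $l$, the operator norm is at most one and tends to zero in probability by (S9). The sequence $n\|\Pi e\|^2$ is uniformly integrable, because it converges in law to a variable with the same mean. The mean of the second term therefore tends to zero. ∎

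We next control the product integral. For a right-continuous function $Z$ of finite variation with $Z(0)=0$, define the norm
$$
\|Z\|_*=\sup_t|Z(t)|+\Big\{\sum_t\Delta Z(t)^2\Big\}^{1/2}.
$$
It is at most twice the total variation of $Z$.

**Lemma S2.** *Let $\Lambda$ be a cumulative hazard whose survival function satisfies $S(\tau)\ge c$. If $\|Z\|_*\le c/2$, then*
$$
\sup_t\Big|\prod_{s\le t}(1-d\Lambda-dZ)-S(t)\Big|\lesssim\|Z\|_* ,
$$
*with a constant depending only on $c$.*

*Proof.* We have $1-\Delta\Lambda\ge c$ and $\Lambda(\tau)\le\log(1/c)$. Put $\zeta=\Delta Z/(1-\Delta\Lambda)$, so that $|\zeta|\le1/2$. The logarithm of the ratio of the product integral to $S(t)$ is
$$
-Z(t)-\sum_{s\le t}\zeta(s)\Delta\Lambda(s)+\sum_{s\le t}[\zeta(s)+\log\{1-\zeta(s)\}].
$$
Its absolute value is at most $\{1+c^{-1}\log(1/c)\}\|Z\|_*+c^{-2}\|Z\|_*^2$. ∎

**Lemma S3.** *Suppose Assumptions 3 and 4 hold, and $v_j<\infty$ holds $m_j$-almost everywhere for $j=1,2$. Let*
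$$
\varepsilon_n(t)=\max_{i:D_i=1}\sup_{s<t}|\hat S-S|(s\mid X_i).
$$
*Then $\varepsilon_n(\tau)=o_P(1)$. Under Assumption 5, this holds uniformly over $\mathcal N$.*

*Proof.* Fix $j$. For $u\in\mathcal H$, define
$$
U_u=\sum_i\int w_i(u)\,dM_{ji},\qquad Z_u=U_u-\int\langle u,Ra_j\rangle\,dm_j .
$$
The map $u\mapsto Z_u$ is linear and pathwise continuous. By (S4), $Z_{k_x}=(\hat\Lambda_j-\Lambda_j)(\cdot\mid x)$. The drift of $Z_u$ has variation at most $L\int\langle u,Ru\rangle^{1/2}dm_j$. Doob's inequality, (S1), (S2) and Lemma S1(b) give
$$
E\|Z_{k_x}\|_*^2\lesssim\int_0^\tau E\lambda\,dm_j\to0\qquad(x\in\mathcal X_1).\tag{S10}
$$

For $p\ge2$, the Burkholder–Rosenthal inequality (Lenglart et al., 1980) states that
$$
E\|U_u\|_*^p\lesssim E\langle U_u\rangle(\tau)^{p/2}+E\sup_t|\Delta U_u(t)|^p .
$$
By (S1) and (S2), $\langle U_u\rangle(\tau)\lesssim\|u\|^2$. Away from the atoms of $m_j$, almost surely no two subjects jump together, so $|\Delta U_u|\le\|u\|$ there. At an atom $t$, given the past, $\Delta U_u(t)$ is a weighted sum of independent centered Bernoulli variables. Their success probabilities are at most $Lm_j\{t\}$, and the weight vector has norm at most $\|u\|$. Rosenthal's inequality for independent sums gives $E|\Delta U_u(t)|^p\lesssim\|u\|^pm_j\{t\}$.

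Summing over the atoms yields $E\|Z_u\|_*^p\lesssim\|u\|^p$. In particular,
$$
E\|Z_{k_x}-Z_{k_{x'}}\|_*^p\lesssim|x-x'|^{p\beta}.
$$
Take $p>d/\beta$. By Kolmogorov's criterion (Revuz and Yor, 1999, Theorem I.2.1), the Hölder seminorm of $x\mapsto Z_{k_x}$ of any order below $\beta-d/p$ has $p$th moment bounded in $n$. Applying (S10) on a finite net gives $\sup_{x\in\mathcal X_1}\|Z_{k_x}\|_*=o_P(1)$. Lemma S2 now proves the first claim.

Over $\mathcal N$, the moment bounds hold with common constants. The functions $H_j$ change only by factors bounded above and away from zero. Hence (S8), and with it (S10), holds uniformly. ∎

*Proof of Theorem 1(i).* By (S4), $(\hat\alpha/\alpha)\hat\theta(t)-\nu_nF(t)$ equals
$$
\sum_i\int_0^tw_i[\bar k\{\check S(s-)\}]\,dM_{1i}
+\int_0^t\nu_n\{\check S(s-)b(a_1)\}\,dm_1
+\int_0^t\nu_n\{(\check S-S)(s-)a_1\}\,dm_1 .
$$
By (S1), (S3) and Lemma S1(a), the supremum of the first term has second moment $\lesssim n^{-1}\int v_1\,dm_1$. The supremum of the second term tends to zero in mean, by Lemma S1(d) and dominated convergence.

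For the third term, fix $s$ with $m_1[s,\tau]>0$, which is true of $m_1$-almost every $s$. On $(0,s)$, the function $q_2$ is bounded away from zero. Thus (2) gives $\int_{(0,s)}v_j\,dm_j<\infty$ for both $j$. Computing the norm on $[0,s)$, we obtain from (S4) and Lemma S1(b, d) that
$$
E\nu_n\|\hat\Lambda_j-\Lambda_j\|_*\lesssim\Big(\int_{(0,s)}E\lambda\,dm_j\Big)^{1/2}+\int_{(0,s)}E\nu_n|b(a_j)|\,dm_j\to0 .
$$
Also, $|\check S-S|(s-)\lesssim\sum_j\|\hat\Lambda_j-\Lambda_j\|_*$. This follows from Lemma S2 when the sum is at most $c/2$, and from truncation otherwise. Hence $E\nu_n|\check S-S|(s-)\to0$, and bounded convergence handles the third term uniformly in $t$.

Finally, $\hat\alpha\to\alpha$. Since $F$ is bounded and monotone in $t$, $\nu_nF(t)\to\theta(t)$ uniformly, in probability. ∎

*Proof of Theorem 1(ii).* Relabel as censorings all cause 2 events in the terminal interval $\{s:q_2(s)=0\}$. Almost surely no cause 1 event follows them, so $\theta$, $\hat\theta$ and $\varphi_t$ are unchanged. By (2), we may therefore assume that $v_j<\infty$ holds $m_j$-almost everywhere.

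**Decomposition.** By Lemma S3, there are constants $\delta_n\to0$ with $\delta_n\le1$ and $P\{\varepsilon_n(\tau)\le\delta_n\}\to1$. Let $S^*(s)=\hat S(s-)$ if $\varepsilon_n(s)\le\delta_n$, and let $S^*(s)=S(s-)$ otherwise. This process is predictable, and it is within $\delta_n$ of $S(s-)$ at all trial covariates.

On the event $\{\varepsilon_n(\tau)\le\delta_n\}$, truncation has no effect. On that event, (S4) and (S5) give
$$
\begin{aligned}
\frac{\hat\alpha}\alpha\hat\theta(t)-\nu_nF(t)={}&\sum_j\sum_i\int_0^tw_i[\bar k\{S^*(s)g_j(s,t)\}]\,dM_{ji}(s)\\
&-\sum_j\int_0^t\nu_n\{S^*(s)g_j(s,t)Ra_j\}\,dm_j(s).
\end{aligned}\tag{S11}
$$

**Drift term.** Uniformly in $t$, the last sum is $\lesssim\sum_j\int q_j\nu_n|Ra_j|\,dm_j$ in absolute value. By Lemma S1(c), $n^{1/2}q_jE\nu_n|Ra_j|$ tends to zero pointwise and is $\lesssim q_jv_j^{1/2}$. This bound is integrable by (2). The drift is therefore $o_P(n^{-1/2})$, uniformly in $t$.

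**Martingale term.** For a bounded deterministic function $g(s,x)$, define
$$
G_j[g](t)=n^{1/2}\sum_i\int_0^t\Big(w[\bar k\{S^*(s)g\}]-n^{-1}\Phi\{\omega_jS(s-)g\}\Big)_i\,dM_{ji}(s).
$$
By (S3), replacing $S^*(s)$ with $S(s-)$ changes the vector in parentheses by at most $\delta_n\Gamma^{1/2}\sup_x|g(s,x)|$ in norm. Lemma S1(a, e), (S1), Doob's inequality and dominated convergence then give
$$
E\sup_tG_j[g](t)^2\lesssim\int_0^\tau v_j(s)\sup_xg(s,x)^2\,dm_j(s),\tag{S12}
$$
and show that the left side tends to zero whenever the right side is finite.

We must show that $G_1[1](t)-\sum_jG_j[Q(\cdot,t)](t)=o_P(1)$ uniformly in $t$. The first term is covered by (S12). For the others, let
$$
p_y(s,x)=I(s<y)\frac{S(y-\mid x)}{S(s\mid x)}a_1(y,x),
$$
which is bounded by $L$. For $s\le t$, we have $Q(s,t)=Q(s,\tau)-\int_{(t,\tau]}p_y(s)\,dm_1(y)$. Hence
$$
G_j[Q(\cdot,t)](t)=G_j[Q(\cdot,\tau)](t)-\int_{(t,\tau]}G_j[p_y](t)\,dm_1(y).\tag{S13}
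$$
The first term on the right is covered by (S12), since $Q(s,\tau)\lesssim q_j(s)$.

For the second term, we use the monotone weighting device of Gill (1983). If $q_2(t)>0$, the function $s\mapsto\{q_2(t)/q_2(s)\}^{1/2}$ is nondecreasing on $(0,t]$ and at most one. Integrating it against $dG_j[q_2^{1/2}p_y]$ by parts gives
$$
q_2(t)^{1/2}|G_j[p_y](t)|\le2\sup_s|G_j[q_2^{1/2}p_y](s)|.
$$
By the Cauchy–Schwarz inequality, the square of the integral in (S13) is then, for every $t$, at most
$$
4\int_0^\tau\sup_sG_j[q_2^{1/2}p_y](s)^2\,dm_1(y).\tag{S14}
$$
By (S12), the mean of the integrand is $\lesssim\int_{(0,y)}q_2v_j\,dm_j$. The $m_1$-integral of this bound equals $\int q_2^2v_j\,dm_j$, which is finite by (2). The mean of the integrand therefore tends to zero for $m_1$-almost every $y$. Dominated convergence shows that (S14) tends to zero in mean.

**Conclusion.** Add $\nu_nF(t)-(\hat\alpha/\alpha)\theta(t)=\nu_n\{F(t)-\theta(t)\}$ to (S11). Uniformly in $t$, we obtain
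$$
\frac{\hat\alpha}\alpha\{\hat\theta(t)-\theta(t)\}=\frac1n\sum_i\varphi_t(O_i)+o_P(n^{-1/2}).
$$

Splitting $g_j$ and $M_j$ in (1) into their two parts expresses $\varphi_t$ as a finite signed sum of nonnegative functions $f_t(O)$ that are nondecreasing in $t$. Each satisfies
$$
f_\tau\lesssim1+\sum_j\int_0^\tau q_j\omega_j\,(dN_j+Y_j\,dm_j).
$$
Since $N_j$ jumps at most once and $m_j$ is finite, $Ef_\tau^2\lesssim1+\sum_j\int q_j^2v_j\,dm_j<\infty$. For $s\le t$, we have $E(f_t-f_s)^2\le E(f_\tau f_t)-E(f_\tau f_s)$. The family $\{f_t\}$ is thus covered by $O(\epsilon^{-2})$ brackets of $L_2(P)$-size $\epsilon$, and is Donsker (van der Vaart, 1998, Theorem 19.5). So is $\{\varphi_t\}$.

As $\hat\alpha\to\alpha$, both the expansion and weak convergence follow. The covariation formulas in Section S1 give $E\varphi_\tau^2=V$. ∎

### S2.3 Proof of Proposition 1

In terms of the observed data, $\mathcal C$ consists of the laws with the following property. For each $j$, there is a right-continuous $B:[0,\tau]\to\mathcal H$ with $B(0)=0$ and variation at most $L_0$ such that
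$$
E\big[I(X\le x)\{N_j(t)-Y_j(0)B(t\wedge\tilde T\mid X)\}\big]=0\quad\text{for all }t,x.\tag{S15}
$$
Indeed, (S15) says that $dB=d\Lambda_j$ wherever $H_j>0$. By the Radon–Nikodym theorem in Hilbert space, $dB=a\,dm$, where $\|a(t,\cdot)\|\le1$ and $m$ has mass at most $L_0$.

Let $\rho$ be the supremum distance between laws over rectangles in the sample space, and let $\mathbb P_n$ be the empirical law. Set $\theta^*=\hat\theta(\tau)$ if $\rho(\mathbb P_n,\mathcal C)\le n^{-1/4}$, and $\theta^*=\tilde\theta$ otherwise. Since $\rho(\mathbb P_n,P)=O_P(n^{-1/2})$, part (i) holds.

We next show that $\mathcal C$ is closed. Let $P_l\in\mathcal C$ satisfy $\rho(P_l,P)\to0$, with corresponding functions $B_l$. Then
$$
B_l(t\wedge\tilde T\mid X)=\int_0^tI(\tilde T\ge s)a_l(s,X)\,dm_l(s).
$$
The unit ball of $\mathcal H$ is bounded and equicontinuous. Every $a_l(s,\cdot)$ is therefore within $\epsilon$ of a bounded step function on a grid that depends only on $\epsilon$. It follows that the expectation in (S15), computed under $P$ with $B=B_l$, tends to zero.

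By Helly's selection theorem, a subsequence of $B_l(t)$ converges weakly in $\mathcal H$ for every $t$. The limit $B$ has variation at most $L_0$, and it satisfies (S15) under $P$ by bounded convergence.

Letting $t\downarrow s$ in (S15) shows that
$$
\{B(s+\mid X)-B(s\mid X)\}\,P\{Y_j(0)=1,\tilde T>s\mid X\}=0
$$
almost surely. We may thus subtract $\sum_{s<t}\{B(s+)-B(s)\}$ from $B(t)$ without affecting (S15). The result is right-continuous and has no larger variation. Hence $P\in\mathcal C$.

If $P\notin\mathcal C$, closedness gives $\theta^*=\tilde\theta$ with probability tending to one. If $P\in\mathcal C$ and the positivity in (ii) holds, then Assumptions 3 and 4 hold and $v_1\le v_2\lesssim1$. Theorem 1(ii) and part (i) then apply. These two cases prove (ii). ∎

### S2.4 Proof of Theorem 2

**Upper bound.** Since $v_1\ge1$, a constant $h$ shows that $r_n\gtrsim n^{-1/2}$. Fix $j$ with $r=r_{nj}>0$. If $r_{nj}=0$, that cause contributes nothing to (S11).

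Put $h=\min\{1,q_jv_j/(2nr)\}$ and $\sigma^2=n\int h^2v_j^{-1}dm_j$. The function $h/\max(1,\sigma)$ is feasible in the definition of $r$, so
$$
2r\sigma^2\le\int q_jh\,dm_j\le r\max(1,\sigma).
$$
Thus $\sigma<1$ and $\int q_jh\,dm_j\le r$. For the deterministic set $B=\{t:q_jv_j>2nr\}$, this gives
$$
\int_Bq_j\,dm_j\le r,\qquad\frac1n\int_{B^c}q_j^2v_j\,dm_j\le2r^2.\tag{S16}
$$

Over $\mathcal N$, the quantities $v_j$ and $P(Y_j=1)$ change only by bounded factors, so the following bounds are uniform. By Lemma S3, the decomposition (S11) with $\delta_n=1$ holds with probability tending to one. Take $t=\tau$.

By (S3), Lemma S1(a) and (S16), the $j$th drift term has mean absolute value
$$
\lesssim\int q_j\min(1,v_j/n)^{1/2}\,dm_j\lesssim r .
$$

Let $w$ be the integrand of the $j$th martingale term, so that $E|w|^2\lesssim q_j^2v_j/n$. By (S1) and (S16), the integral over $B^c$ has second moment $\lesssim r^2$. The vector $w$ vanishes outside the risk set. The Cauchy–Schwarz inequality and (4) therefore give
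$$
E\sum_i|w_i|\le\{nP(Y_j=1)\}^{1/2}(E|w|^2)^{1/2}\lesssim q_j .
$$
Bounding the counting process and its compensator separately,
$$
E\Big|\sum_i\int_Bw_i\,dM_{ji}\Big|\le2L\int_BE\sum_i|w_i|\,dm_j\lesssim r .
$$
Finally, $\nu_n\{F(\tau)-\theta(\tau)\}$ and $\hat\alpha-\alpha$ are uniformly $O_P(n^{-1/2})$. Markov's inequality proves the upper bound.

**Lower bound.** Choose $j$ and a feasible $h$ with $\int q_jh\,dm_j\ge r_n/4$. Let $P'$ perturb $a_j(t,x)$ by $\epsilon h(t)$. For a small constant $\epsilon>0$, we have $P'\in\mathcal N$. By (S7) and (4),
$$
n\,\mathrm{KL}(P,P')\lesssim\epsilon^2n\int P(Y_j=1)h^2\,dm_j\lesssim\epsilon^2 .
$$
By (S6), $g_j$ has constant sign. The second formula in (S7) then gives $|\theta_{P'}(\tau)-\theta_P(\tau)|\gtrsim\epsilon r_n$. Fix $\epsilon$ so that $n\,\mathrm{KL}(P,P')\le1/2$ and apply the two-point bound. ∎

### S2.5 Proof of Corollary 2

Here $v_1\asymp1$, $v_2(t)\asymp(\tau-t)^{-\kappa}$ and $q_2(t)=\tau-t$. Condition (4) holds, and (2) holds exactly when $\kappa<3$. For $l=1,2$, let
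$$
\varrho_n(l)=\sup\Big\{\int_0^\tau y^{l-1}h(y)\,dy:\ 0\le h\le1,\ n\int_0^\tau y^\kappa h(y)^2\,dy\le1\Big\}.
$$
With external controls, $r_n\asymp n^{-1/2}+\varrho_n(2)$. Discarding them amounts to replacing $Y_1$ by $Y_2$, and Theorem 2 then gives the rate $\varrho_n(1)+\varrho_n(2)\asymp\varrho_n(1)$.

Let $\delta=n^{-1/(\kappa+1)}$. Splitting the integral at $\delta$ and using the Cauchy–Schwarz inequality,
$$
\varrho_n(l)\le\delta^l+\Big(\frac1n\int_\delta^\tau y^{2l-2-\kappa}\,dy\Big)^{1/2}\lesssim
\begin{cases}
n^{-1/2},&\kappa<2l-1,\\
(\log n/n)^{1/2},&\kappa=2l-1,\\
n^{-l/(\kappa+1)},&\kappa>2l-1 .
\end{cases}
$$
Matching lower bounds follow by taking $h$ to be a small constant multiple of $n^{-1/2}$, of $(n\log n)^{-1/2}y^{-l}I(y\ge\delta)$, and of $I(y\le\delta)$, respectively. Efficiency for $\kappa<3$ follows from Theorem 1(ii) and Lemma 1(ii). ∎
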